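# ESTIMATING THE ENTIRE LAW OF FUNCTIONAL DATA WITH INDEPENDENT PRINCIPAL COMPONENT SCORES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the whole distribution of a random function whose functional principal component (FPC) scores are independent. The mean, eigenvalues, eigenfunctions and score distributions are unknown, and the loss is the squared 2-Wasserstein distance on $L^2[0,1]$. Suppose that the eigenvalues are at most $k^{-\tau}$, $\tau>1$, and that the scores have bounded fourth moments. The minimax risk from $n$ fully observed curves is then of order $n^{1-\tau}$ for $\tau<3/2$ and $(\log n/n)^{1/2}$ for $\tau>3/2$. Without independence it is at least logarithmic. If the scores also satisfy a uniform Poincaré inequality, the risk is $n^{1-\tau}+n^{-1}$ up to logarithmic factors, as for Gaussian processes. No eigengap or non-Gaussianity condition is needed. Up to logarithmic factors, we also find the minimax separation for testing normality, and the rates for mean-square Hölder curves observed with noise on a grid. The estimator adapts to the spectrum but involves an exhaustive search.

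*Key words and phrases:* Functional principal component scores, Goodness of fit tests, Minimax rate, Phase transition, Wasserstein distance.

## 1. Introduction

Means and covariances describe only part of the distribution of functional data. Simulating new curves or checking a Gaussian model calls for the law itself. Consider the model

$$Y_{ij}=\eta_i(j/N)+\sigma(j/N)\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N. \tag{1.1}$$

The $\eta_i$ are i.i.d. with law $P$ on $L^2[0,1]$. The $\varepsilon_{ij}$ are i.i.d. standardized errors, independent of the curves. The Karhunen–Loève representation is

$$\eta_i=m+\chi_i,\qquad \chi_i=\sum_{k\ge1}\lambda_k^{1/2}\xi_{ik}\psi_k, \tag{1.2}$$

with orthonormal $\psi_k$, nonincreasing summable $\lambda_k$, and standardized scores $\xi_{ik}$.

Cai and Hu (SS-2023-0246) proposed to study $P$ through its scores, taken to be independent over $k$. Delaigle and Hall (2010) had used the same assumption to define a surrogate density for random functions. Cai and Hu obtained confidence bands for each score distribution and joint tests for the first $O(\log n)$ of them, assuming distinct eigenvalues, smooth distribution functions and more than eight moments. They left estimation of the high-dimensional joint distribution aside. When $\lambda_k\asymp k^{-\tau}$, the components that their tests omit carry variance of order at least $(\log n)^{1-\tau}$. The empirical measure offers little more: its worst-case Wasserstein error over polynomial ellipsoid classes is also logarithmic (Lei (2020)). This leaves the basic question of how much independent scores help in learning $P$.

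The difficulty is that the basis in which the scores are independent is unknown. Principal component analysis cannot find it when eigenvalues are close; see Yan and Yao (2026) for the minimax theory of eigenfunction estimation. Independent component analysis (ICA) uses higher-order information instead. Samarov and Tsybakov (2004), Samworth and Yuan (2012) and Kubal et al. (2024) estimate smooth or log-concave densities in finite-dimensional ICA models. Laplante et al. (2026) recover the mixing matrix through Wasserstein distances to the Gaussian law. Auddy and Yuan (2023) show that a sample size linear in the dimension suffices for the mixing matrix, provided that all excess kurtoses stay away from zero. For functional data there are infinitely many components, any of which may be nearly Gaussian, and the basis need not be identifiable.

We show that the law can be estimated at polynomial rates nonetheless. Let $\gamma=1/2$ when the scores have bounded fourth moments, and $\gamma=1$ when they also satisfy a uniform Poincaré inequality. For $\lambda_k\le k^{-\tau}$ and fully observed curves, the minimax squared Wasserstein risk is

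$$n^{-\gamma}+n^{1-\tau}$$

up to logarithmic factors, and is exactly of this order when $\tau<1+\gamma$. The first term is already incurred by a single scalar score. The second is already incurred by a Gaussian process. Infinitely many unknown distributions in an unknown basis therefore cost, up to logarithms, nothing beyond these two special cases.

The same expression is the minimax squared separation for testing normality, a problem for which Górecki et al. (2020), Henze and Jiménez-Gamero (2019) and Cai and Hu developed asymptotic tests. Under (1.1), mean-square smoothness $\beta$ gives $\tau=2\beta+1$ and adds the term $N^{-2\beta/(2\beta+1)}$, again up to logarithms. To our knowledge, none of these minimax rates was previously available.

The main new tool is a deterministic inequality. It bounds the distance between two laws with independent scores, in different bases, by the distances between their overlapping spectral bands. Within a band we select among candidates by pairwise tests, as in Birgé (2006) and Baraud (2021). The test functions are related to the comparison of Wasserstein and Zolotarev distances in Bołbotowski and Bouchitté (2025). Their analysis combines the sequential coupling of Marton (1996) with the information bound on selection bias of Russo and Zou (2016). One lower bound iterates the hidden-direction construction of Diakonikolas et al. (2017).

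Section 2 constructs the estimator, Section 3 gives its risk and the minimax rates, and Section 4 treats testing. Section 5 concludes. All proofs are in the Supplementary Material below.

## 2. Methodology

Write $\|\cdot\|$ for the $L^2[0,1]$ norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Let

$$W^2(P,Q)=\inf\{\mathbb E\|X-Y\|^2:X\sim P,\ Y\sim Q\}.$$

Applied to random elements, $W$ refers to their laws. We abbreviate $\int f\,dQ$ to $Qf$. Let $\mathcal I$ be the set of laws that have a representation (1.2) with independent scores. The estimator is computed from presmoothed curves $\widehat\eta_1,\dots,\widehat\eta_n$. For fully observed data, $\widehat\eta_i=\eta_i$.

### 2.1 Spectral bands

For $j\in\mathbb Z$ and $s>0$, put

$$h_j(s)=\min\{1,(3-|\log_2s-2j|)_+\},\qquad h_j(0)=0.$$

Thus $h_j=1$ on $[4^{j-1},4^{j+1}]$ and $h_j=0$ outside $(4^j/8,\,8\cdot4^j)$. At each $s$, at most three of the $h_j$ are nonzero. For a centered law $Q$, let $S_Q$ be the square root of its covariance operator. Its *$j$th band* $Q^{(j)}$ is the law of $h_j(S_Q)Y$, where $Y\sim Q$.

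Take disjoint subsamples $I_1,\dots,I_4$, each of size $\bar n=\lfloor n/4\rfloor$. Define

$$\widehat m=\frac1{\bar n}\sum_{i\in I_1}\widehat\eta_i,\qquad X_i=\widehat\eta_i-\widehat m,\qquad \widehat S=\Big(\frac1{\bar n}\sum_{i\in I_2}X_i\otimes X_i\Big)^{1/2}.$$

Let $V_j$ be the range of $h_j(\widehat S)$ and $d_j\le\bar n$ its dimension. If $d_j=0$, let $\widehat Q_j$ be the point mass at zero.

### 2.2 Estimating one band

Fix $j$ with $d=d_j\ge1$, and let $Z_i=h_j(\widehat S)X_i$. Identify orthonormal bases of $V_j$ with orthogonal matrices. Take a $(d/\bar n)^{1/2}$-net $\mathcal N$ of these in operator norm. By the volume bound we may assume

$$\log|\mathcal N|\le d^2\log\{3(\bar n/d)^{1/2}\}. \tag{2.1}$$

For $a=(u_1,\dots,u_d)\in\mathcal N$, let $Q_a$ be the product law in the basis $a$ whose $k$th marginal is the empirical distribution of $\{\langle Z_i,u_k\rangle\}_{i\in I_3}$.

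Put $w_{ab}=W(Q_a,Q_b)$. Lemma 1 below provides functions $f_{ab}=-f_{ba}$ on $V_j$, with 2-Lipschitz gradients, such that

$$Q_bf_{ab}-Q_af_{ab}\ge w_{ab}^2/2,\qquad Q_a\|\nabla f_{ab}\|^2\le4w_{ab}^2. \tag{2.2}$$

Say that $b$ *beats* $a$ if

$$\frac1{\bar n}\sum_{i\in I_4}f_{ab}(Z_i)\ge\frac{Q_af_{ab}+Q_bf_{ab}}2 .$$

Let $\widehat a$ minimize $r(a)=\max\{w_{ab}:b\text{ beats }a\}$, and set $\widehat Q_j=Q_{\widehat a}$.

### 2.3 Assembling the bands

For centered $Q\in\mathcal I$, define

$$\Lambda(Q)=\|S_Q-\widehat S\|_{\rm HS}^2+\sum_jW^2(Q^{(j)},\widehat Q_j).$$

Choose a centered $\widehat Q\in\mathcal I$ with $\Lambda(\widehat Q)\le\inf\Lambda+\|\widehat S\|_{\rm HS}^2/n$. If $\widehat S=0$, take the point mass at zero. The estimator $\widehat P$ is $\widehat Q$ translated by $\widehat m$.

The function $\Lambda^{1/2}$ is a distance in a separable metric space. The search can therefore be restricted to a fixed countable family, which makes the choice measurable.

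## 3. Asymptotic properties

We use the following assumptions.

**(A1)** $P\in\mathcal I$, and its independent scores satisfy $\mathbb E\xi_{1k}^4\le L$ for all $k$.

**(A2)** Each score has a density, and $\operatorname{Var}g(\xi_{1k})\le L\,\mathbb Eg'(\xi_{1k})^2$ for all Lipschitz $g$.

**(A3)** The pairs $(\eta_i,\widehat\eta_i)$ are i.i.d., and $\delta^2=\mathbb E\|\widehat\eta_1-\eta_1\|^2<\infty$.

Assumption (A1) permits tied eigenvalues, and scores that are Gaussian, discrete or heavy-tailed. Assumption (A2) is optional. It holds with an absolute constant for log-concave scores (Bobkov (1999)), including the normal, Laplace and gamma laws that Cai and Hu fit to data. The case $\gamma=1/2$ means that (A1) holds, and $\gamma=1$ means that (A1) and (A2) hold.

For $0<x\le1$, let

$$\ell(x)=2+\log(1/x),\qquad \omega_{1/2}(x)=\{x\ell(x)\}^{1/2},\qquad \omega_1(x)=x\ell(x)^2,$$

and let $\omega_\gamma(x)=\omega_\gamma(1)$ for $x>1$. Each $\omega_\gamma$ is nondecreasing, $\omega_\gamma(x)/x$ is nonincreasing, and $x\wedge1\le\omega_\gamma(x)\le4$. Define

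$$R_n(P)=\sum_{k\ge1}\lambda_k\,\omega_\gamma(k/n).$$

We begin with the inequality that justifies Section 2.3.

**Theorem 1.** *There is an absolute constant $C$ such that, for all centered $P,Q\in\mathcal I$,*

$$W^2(P,Q)\le C\Big\{\|S_P-S_Q\|_{\rm HS}^2+\sum_{j\in\mathbb Z}W^2(P^{(j)},Q^{(j)})\Big\}.$$

The main risk bound holds for every spectrum.

**Theorem 2.** *Let $n\ge4$, and assume (A3) and the conditions of case $\gamma\in\{1/2,1\}$. Then*

$$\mathbb EW^2(\widehat P,P)\le C\{R_n(P)+\delta^2\},$$

*where $C$ depends only on $L$.*

The estimator does not use $L$, $\gamma$, $\delta$ or the true eigenvalues. Independence also need not hold exactly.

**Corollary 1.** *Let $n\ge4$, let $P$ be any law with a finite second moment, and assume (A3). For every $Q$ satisfying the conditions of case $\gamma$,*

$$\mathbb EW^2(\widehat P,P)\le C\{W^2(P,Q)+R_n(Q)+\delta^2\}.$$

**Remark 1.** For a $d$-dimensional law, Theorem 2 gives $\mathbb EW^2(\widehat P,P)\le C\omega_\gamma(d/n)\sum_k\lambda_k$ when $\delta=0$. The relative error thus vanishes whenever $d=o(n)$. In contrast, the product of the estimated score distributions in the sample eigenbasis can be inconsistent even for $d=2$. If $P$ is uniform on a square, that basis converges in distribution to a random rotation, and the limiting product has the wrong support.

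From now on $L$ is fixed and exceeds a sufficiently large absolute constant. Constants may depend on $L$ and on $\tau$ or $\beta$. For $\tau>1$, let $\mathcal P_\gamma(\tau)$ be the laws of case $\gamma$ with $\lambda_k\le k^{-\tau}$ for all $k$. Summation gives

$$r_n(\tau):=\sum_kk^{-\tau}\omega_\gamma(k/n)\le C\begin{cases}n^{1-\tau},&\tau<1+\gamma,\\ \omega_\gamma(1/n)\log n,&\tau=1+\gamma,\\ \omega_\gamma(1/n),&\tau>1+\gamma.\end{cases} \tag{3.1}$$

For a class $\mathcal P$, write $M_n(\mathcal P)=\inf_{\widetilde P}\sup_{P\in\mathcal P}\mathbb EW^2(\widetilde P,P)$, the infimum being over all estimators based on $n$ fully observed curves.

**Theorem 3.** *For $\tau>1$ and all large $n$, the following hold.*

*(a) $c(n^{-\gamma}+n^{1-\tau})\le M_n\{\mathcal P_\gamma(\tau)\}\le Cr_n(\tau)$. In particular, $M_n\{\mathcal P_\gamma(\tau)\}\asymp n^{1-\tau}$ if $\tau<1+\gamma$.*

*(b) If $\tau>3/2$, then $M_n\{\mathcal P_{1/2}(\tau)\}\asymp(\log n/n)^{1/2}$.*

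*(c) The minimax risk over the Gaussian members of $\mathcal P_\gamma(\tau)$ is at least $c(n^{-1}+n^{1-\tau})$.*

*(d) If independence is removed from the definition of $\mathcal P_{1/2}(\tau)$, the minimax risk is at least $c(\log n)^{1-\tau}$.*

By (a) and (c), knowing that the process is Gaussian improves the risk over $\mathcal P_1(\tau)$ by at most a logarithmic factor. For $\tau<2$ the improvement is at most a constant factor.

We now turn to model (1.1). Let $\beta>0$, and let $q$ be the largest integer below $\beta$. Let $\mathcal S_\gamma(\beta)$ be the laws of case $\gamma$ for which $x\mapsto\eta(x)$ is $q$ times differentiable in mean square, with

$$\sup_x\mathbb E\eta(x)^2\le1,\qquad \mathbb E\{\eta^{(q)}(x)-\eta^{(q)}(y)\}^2\le|x-y|^{2(\beta-q)}.$$

Let $\widehat\eta_i$ be the local polynomial fit of degree $q$, with uniform kernel and bandwidth $N^{-1/(2\beta+1)}$.

**Theorem 4.** *In model (1.1) with $|\sigma|\le1$, for all large $n$ and $N$,*

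$$\sup_{P\in\mathcal S_\gamma(\beta)}\mathbb EW^2(\widehat P,P)\le C\big\{r_n(2\beta+1)+N^{-2\beta/(2\beta+1)}\big\}. \tag{3.2}$$

*If $\sigma\equiv1$ and the errors are standard normal, every estimator $\widetilde P$ satisfies*

$$\sup_{P\in\mathcal S_\gamma(\beta)}\mathbb EW^2(\widetilde P,P)\ge c\Big\{n^{-\gamma}+n^{-2\beta}+\frac{N^{-2\beta/(2\beta+1)}}{\log(nN)}\Big\}. \tag{3.3}$$

**Remark 2.** Take $\gamma=1$ and $\beta\ge1/2$, and ignore logarithms. The whole law is estimable at rate $n^{-1/2}$ in $W$ exactly when $N\gtrsim n^{1+1/(2\beta)}$. The corresponding threshold for the mean function is only $n^{1/(2\beta)}$ (Cai and Yuan (2011)).

## 4. Testing the normality of functional data

Let $\mathcal G$ be the set of Gaussian laws on $L^2[0,1]$, including degenerate ones, and let $W(P,\mathcal G)=\inf_{Q\in\mathcal G}W(P,Q)$. Within a class $\mathcal P$, consider

$$H_0:P\in\mathcal G\qquad\text{v.s.}\qquad H_1:W(P,\mathcal G)\ge\rho. \tag{4.1}$$

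Let $U_n$ bound the risk of $\widehat P$ over $\mathcal P$, and reject $H_0$ when $W^2(\widehat P,\mathcal G)>U_n/\alpha$. Define $\rho_*$ as the infimum of those $\rho$ for which some test has maximal type I error plus maximal type II error at most $1/2$.

**Theorem 5.** *The test above has level $\alpha$, and has power at least $1-\alpha$ whenever $\rho^2>4U_n/\alpha$. For fully observed curves, $\mathcal P=\mathcal P_\gamma(\tau)$ and large $n$,*

$$c(n^{-\gamma}+n^{1-\tau})\le\rho_*^2\le Cr_n(\tau).$$

*In model (1.1) with $\sigma\equiv1$, standard normal errors, $\mathcal P=\mathcal S_\gamma(\beta)$ and large $n,N$, the quantity $\rho_*^2$ lies between the right sides of (3.3) and (3.2).*

Thus, up to logarithms, testing normality is as hard as estimating the law. The ball $\{Q:W^2(Q,\widehat P)\le U_n/\alpha\}$ is a confidence region of level $1-\alpha$. It covers simultaneously the joint laws of all orthogonal projections of the curve and the means of all Lipschitz functionals.

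## 5. Concluding Remark

Independence of the FPC scores turns a logarithmic estimation problem into a polynomial one, even when the eigenfunctions cannot be identified. Three limitations should be stated.

- Logarithmic gaps remain in Theorem 4. They also remain for $\tau\ge1+\gamma$ in Theorems 3 and 5, except in the case settled by Theorem 3(b).
- The tests and confidence regions are conservative and use bounds on the class. They do not replace the asymptotically exact calibration of Cai and Hu for leading components.
- The estimator is not practical to compute. The low-degree lower bounds of Auddy and Yuan (2023) suggest that efficient methods may have slower rates when the spectrum decays slowly, but we do not prove this.

## Supplementary Material

We write $\omega=\omega_\gamma$ and $R_n=R_n(P)$. We use repeatedly that, for two sequences of independent centered random elements with summable second moments,

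$$W^2\Big(\sum_jX_j,\sum_jY_j\Big)\le\sum_jW^2(X_j,Y_j). \tag{S.1}$$

To see this, couple the terms optimally and independently. For product laws in a common orthonormal basis, centered or not, $W^2$ equals the sum of the squared distances between the marginals.

### S.1 Proof of Theorem 1

Let $X\sim P$ and $Y\sim Q$, and put $\epsilon_j=W(P^{(j)},Q^{(j)})$. Let $(s_k,\psi_k)$ and $(t_l,\phi_l)$ be complete eigensystems of $S_P$ and $S_Q$, including their kernels. With $c_{kl}=\langle\psi_k,\phi_l\rangle^2$,

$$\|S_P-S_Q\|_{\rm HS}^2=\sum_{k,l}c_{kl}(s_k-t_l)^2.$$

Call $(k,l)$ *separated* if $s_k\vee t_l\ge2(s_k\wedge t_l)$. For such pairs, $s_k\vee t_l\le2|s_k-t_l|$. Let $\Gamma_j$ be the sum of $c_{kl}$ over separated pairs with $s_k\vee t_l\ge4^j/2$. Summing a geometric series gives

$$\sum_j16^j\Gamma_j\le18\|S_P-S_Q\|_{\rm HS}^2. \tag{S.2}$$

We cut the two spectra at interlacing points.

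- Let $B_j$ and $A_j$ be the spectral projections of $S_P$ on $[4^j/2,\,2\cdot4^j)$ and $[2\cdot4^j,\infty)$.
- Let $F_j^-$, $F_j$ and $F_j^+$ be the spectral projections of $S_Q$ on $[0,4^j)$, $[4^j,4^{j+1})$ and $[4^{j+1},\infty)$.

The squared Hilbert–Schmidt norm of a product of two such projections is the sum of the corresponding $c_{kl}$. Hence each of

$$(I-A_j)F_j^+,\quad A_jF_j^-,\quad (A_j-B_{j+1})F_j,\quad (I-A_j-B_j)F_j,\quad B_j(I-F_j-F_{j-1}) \tag{S.3}$$

has squared Hilbert–Schmidt norm at most $\Gamma_j$.

Let $Y'$ be an independent copy of $Y$. Put $U_j=h_j(S_Q)Y$ and $U_j'=h_j(S_Q)Y'$. For any operator $T$,

$$\mathbb E\|TU_j\|^2\le64\cdot16^j\|T\|_{\rm HS}^2. \tag{S.4}$$

*Step 1: each piece $F_jY$ nearly splits into two independent parts.* Under $P^{(j)}$, the projections $A_j$ and $I-A_j$ give independent components. Resampling one of them therefore preserves $P^{(j)}$. Apply this resampling to two independent copies of an optimal coupling of $P^{(j)}$ and $Q^{(j)}$. By orthogonality the cost is still $\epsilon_j^2$, so

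$$W\{U_j,(I-A_j)U_j+A_jU_j'\}\le2\epsilon_j.$$

Applying $F_j$, and using $F_jU_j=F_jY$, gives

$$W\{F_jY,\ F_j(I-A_j)U_j+F_jA_jU_j'\}\le2\epsilon_j. \tag{S.5}$$

Define $T_j=B_jF_jY+B_{j+1}F_jY'=B_jF_jU_j+B_{j+1}F_jU_j'$. With $[\cdot,\cdot]$ denoting the commutator,

$$F_j(I-A_j)-B_jF_j=(I-A_j-B_j)F_j-[F_j,A_j],$$
$$F_jA_j-B_{j+1}F_j=(A_j-B_{j+1})F_j+[F_j,A_j].$$

Moreover $[F_j,A_j]=-[F_j^+,A_j]-[F_j^-,A_j]$, and $[F_j^+,A_j]=(I-A_j)F_j^+-F_j^+(I-A_j)$. By (S.3), both displayed operators have Hilbert–Schmidt norm at most $5\Gamma_j^{1/2}$. Together with (S.4) and (S.5), this yields

$$W^2(F_jY,T_j)\le C(\epsilon_j^2+16^j\Gamma_j).$$

The $F_jY$ are independent over $j$, and so are the $T_j$. By (S.1),

$$W^2\Big(Y,\sum_jT_j\Big)\le C\sum_j(\epsilon_j^2+16^j\Gamma_j). \tag{S.6}$$

*Step 2: regrouping.* The series converge unconditionally in mean square, so

$$\sum_jT_j=\sum_jB_j(F_jY+F_{j-1}Y').$$

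The terms on the right are independent. The $j$th has the law of $B_j(F_j+F_{j-1})Y=B_j(F_j+F_{j-1})U_j$. By (S.3) and (S.4), its squared distance to $B_jU_j$ is at most $64\cdot16^j\Gamma_j$. Since $B_jh_j(S_P)=B_j$, we also have $W(B_jU_j,B_jX)\le\epsilon_j$.

The $B_jX$ are independent and sum to $X$. Hence (S.1) gives (S.6) with $X$ in place of $Y$. The triangle inequality and (S.2) complete the proof. ∎

### S.2 Technical lemmas

**Lemma 1.** *Let $Q,Q'$ be laws on $\mathbb R^d$ with finite second moments, and let $w=W(Q,Q')$. There is a function $f$ with 2-Lipschitz gradient such that $Q'f-Qf\ge w^2/2$, and both $Q\|\nabla f\|^2$ and $Q'\|\nabla f\|^2$ are at most $4w^2$.*

*Proof.* By the Knott–Smith criterion, an optimal coupling is concentrated on pairs $(x,y)$ with $y\in\partial u(x)$, for a closed convex function $u$. Let $e(z)=\min_v\{u(v)+\|z-v\|^2/2\}$ be its Moreau envelope. The map $2\nabla e-\mathrm{id}$ is 1-Lipschitz, and $\nabla e(x+y)=y$.

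Set $f(z)=e(2z)-\|z\|^2$. Its gradient is 2-Lipschitz and equals $y-x$ at $(x+y)/2$. Expanding about this midpoint gives $f(y)-f(x)\ge\|y-x\|^2/2$. It also gives $\|\nabla f(x)\|\vee\|\nabla f(y)\|\le2\|y-x\|$. Integrate over the coupling. ∎

The next lemma uses two published consequences of (A2), with constants depending only on $L$. Let $\mu$ be a standardized score law satisfying (A2).

- Its tails satisfy $\mu(|z|>a)\le Ce^{-ca}$ (Gromov and Milman (1983)).
- Every law $\nu$ has a coupling with $\mu$ under which $\mathbb E\min(|z-z'|^2,|z-z'|)\le C\,\mathrm{KL}(\nu\,|\,\mu)$ (Bobkov et al. (2001), Section 5).

**Lemma 2.** *Let $\zeta$ be a vector of at most $D$ independent scores of case $\gamma$. Let $\widehat b$ be a random variable, depending arbitrarily on $\zeta$, that takes at most $M$ values. Suppose $\log M\le Dx\ell(x)$ for some $x\in(0,1]$. On an enlarged probability space there is a copy $\zeta'$ of $\zeta$, independent of $\widehat b$, with $\mathbb E\|\zeta-\zeta'\|^2\le CD\omega(x)$.*

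*Proof.* Let $\mu_k$ be the law of $\zeta_k$, and $\nu_k$ its conditional law given $(\widehat b,\zeta_1,\dots,\zeta_{k-1})$. Then $\mathbb E\nu_k=\mu_k$. Put $J_k=\mathbb E\,\mathrm{KL}(\nu_k\,|\,\mu_k)$. By the chain rule, $\sum_kJ_k$ is the mutual information of $\widehat b$ and $\zeta$, so $\sum_kJ_k\le\log M$.

Draw $\zeta_k'$ given $\zeta_k$ from the quantile coupling of $\nu_k$ and $\mu_k$, using fresh randomness. Given $\widehat b$ and the earlier coordinates of both vectors, $\zeta_k'$ has law $\mu_k$. Thus $\zeta'$ is a copy of $\zeta$ independent of $\widehat b$, and

$$\mathbb E\|\zeta-\zeta'\|^2=\sum_k\mathbb EW^2(\nu_k,\mu_k).$$

Suppose $\gamma=1/2$. Leave the common mass of two laws in place, apply Cauchy–Schwarz, and bound the squared Hellinger distance by KL. This gives the weighted Pinsker inequality (compare Bolley and Villani (2005))

$$W^2(\nu,\mu)\le2\int z^2\,d|\nu-\mu|\le2\Big\{2\int z^4\,d(\nu+\mu)\Big\}^{1/2}\mathrm{KL}(\nu\,|\,\mu)^{1/2}.$$

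Hence $\mathbb EW^2(\nu_k,\mu_k)\le4(LJ_k)^{1/2}$. The sum is at most $4(LD\log M)^{1/2}\le CD\omega_{1/2}(x)$.

Suppose $\gamma=1$. For $a\ge1$,

$$(z-z')^2\le2a\min(|z-z'|^2,|z-z'|)+4z^2\mathbf 1_{|z|>a}+4z'^2\mathbf 1_{|z'|>a}.$$

The two cited facts and $\mathbb E\nu_k=\mu_k$ give $\mathbb EW^2(\nu_k,\mu_k)\le C(aJ_k+e^{-ca})$. Take $a$ to be a large multiple of $\ell(x)$, and sum over $k$. ∎

The following scalar bound is of a known type; see Bobkov and Ledoux (2019). We include the version that we need.

**Lemma 3.** *Let $\mu_n$ be the empirical law of $n$ copies of a score $\xi\sim\mu$ of case $\gamma$. Then $\mathbb EW^2(\mu_n,\mu)\le C\omega(1/n)$.*

*Proof.* We may assume $n\ge2$. Let $F$ and $F_n$ be the two distribution functions.

Suppose $\gamma=1/2$. Clipping at $\pm a$, where $a=n^{1/4}$, moves each law by an expected squared distance at most $Ln^{-1/2}$. For the clipped laws, use the quantile coupling and the inequality $(z-z')^2\le2\big|z|z|-z'|z'|\big|$. This gives $W^2\le4\int_{-a}^a|z||F_n-F|\,dz$. By Cauchy–Schwarz, the expectation is at most

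$$8n^{-1/2}\int_0^az\,\mathbb P(|\xi|\ge z)^{1/2}dz\le8n^{-1/2}\{1+(L\log a)^{1/2}\}.$$

Suppose $\gamma=1$. Let $p$ be the density, and choose $q_i$ with $1-F(q_i)=2^{-i}$. A Lipschitz function $g$ that vanishes below the median $q_1$ has $\operatorname{Var}g\ge\mathbb Eg^2/2$, so $\mathbb Eg^2\le2L\,\mathbb Eg'^2$. Take $g'=(p+\epsilon)^{-1}\mathbf 1_{[q_1,z]}$ and let $\epsilon\downarrow0$. We obtain Muckenhoupt's bound

$$\{1-F(z)\}\int_{q_1}^z\frac{dt}{p(t)}\le2L.$$

With $J=\lceil\log_2n\rceil$, it follows that $\int_{q_1}^{q_J}(1-F)/p\le4LJ$. Taking $g(y)=(y-q_J)_+$ gives $\mathbb E(\xi-q_J)_+^2\le2L/n$. The left tail is handled in the same way.

Clip both laws to the resulting interval $A$, at expected cost $C/n$. Let $w$ be the distance between the clipped laws. Lemma 1 and integration by parts give

$$\frac{w^2}2\le\Big|\int_Af'(F_n-F)\Big|\le2w\Big\{\int_A\frac{(F_n-F)^2}p\Big\}^{1/2}.$$

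Therefore $\mathbb Ew^2\le16n^{-1}\int_AF(1-F)/p\le CJ/n$. ∎

Let $P_0$ be the law of $\chi_i$, and $S=S_{P_0}$. Since $\lambda_k/n\le\lambda_k\omega(k/n)$,

$$\mathbb E\|\widehat m-m\|^2+\mathbb E\|X_i-\chi_i\|^2\le C(R_n+\delta^2). \tag{S.7}$$

**Lemma 4.** *Under (A1) and (A3), $\mathbb E\|\widehat S-S\|_{\rm HS}^2\le C(R_n+\delta^2)$.*

*Proof.* Let $\Pi$ project onto those $\psi_k$ with $k\le n$ and $\lambda_k>0$. Put $G_0=\Pi S^2$ and $G_1=\bar n^{-1}\sum_{i\in I_2}\Pi\chi_i\otimes\Pi\chi_i$. Araki and Yamagami (1981) proved that

$$\|(A^*A)^{1/2}-(B^*B)^{1/2}\|_{\rm HS}^2\le2\|A-B\|_{\rm HS}^2.$$

Applied to the two data operators, this gives

$$\|\widehat S-G_1^{1/2}\|_{\rm HS}^2\le\frac2{\bar n}\sum_{i\in I_2}\|X_i-\Pi\chi_i\|^2.$$

Also $\|S-G_0^{1/2}\|_{\rm HS}^2=\sum_{k>n}\lambda_k\le R_n$. By (S.7), both errors have the required order.

It remains to compare $G_0^{1/2}$ and $G_1^{1/2}$ on the range of $\Pi$. Let $\Delta=G_1-G_0$ and $G_t=G_0+t\Delta\succeq(1-t)G_0$. For $t<1$, the derivative $T$ of $G_t^{1/2}$ solves $G_t^{1/2}T+TG_t^{1/2}=\Delta$. Let $\mathcal L_G$ denote the map $T\mapsto GT+TG$. Then $\mathcal L_{G_t^{1/2}}^2\succeq\mathcal L_{G_t}\succeq(1-t)\mathcal L_{G_0}$, and so

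$$\|T\|_{\rm HS}^2\le\frac{\Theta}{1-t},\qquad \Theta=\sum_{k,l}\frac{\Delta_{kl}^2}{\lambda_k+\lambda_l}.$$

Integrating over $t$ gives $\|G_1^{1/2}-G_0^{1/2}\|_{\rm HS}^2\le4\Theta$. Finally $\mathbb E\Delta_{kl}^2\le L\lambda_k\lambda_l/\bar n$, so $\mathbb E\Theta\le2L\sum_{k\le n}k\lambda_k/\bar n\le CR_n$. ∎

Let $\mathcal F$ be generated by the subsamples $I_1$ and $I_2$. For $i\in I_3\cup I_4$, define

$$e_j^2=\mathbb E\{\|h_j(\widehat S)X_i-h_j(S)\chi_i\|^2\mid\mathcal F\}.$$

**Lemma 5.** *Under (A1) and (A3), $\mathbb E\sum_je_j^2\le C(R_n+\delta^2)$.*

*Proof.* For $s,t\ge0$ we have $s|h_j(t)-h_j(s)|\le3|t-s|$. If $t\le s/2$, this follows from $0\le h_j\le1$. Otherwise it follows because $h_j$ is 1-Lipschitz in $\log_2s$. At most six values of $j$ give a nonzero difference. Expanding in the eigenbases of $S$ and $\widehat S$ therefore gives

$$\sum_j\|\{h_j(\widehat S)-h_j(S)\}S\|_{\rm HS}^2\le54\|\widehat S-S\|_{\rm HS}^2.$$

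Since $\sum_jh_j^2\le3$,

$$\sum_je_j^2\le6\,\mathbb E(\|X_i-\chi_i\|^2\mid\mathcal F)+108\|\widehat S-S\|_{\rm HS}^2.$$

Apply (S.7) and Lemma 4. ∎

### S.3 Proofs of Theorem 2 and Corollary 1

We first show that, for every $j$,

$$\mathbb E\{W^2(\widehat Q_j,P_0^{(j)})\mid\mathcal F\}\le CK_j,\qquad K_j=e_j^2+16^jd_j\,\omega(d_j/\bar n). \tag{S.8}$$

If $d_j=0$, the left side equals $e_j^2$. Otherwise put $d=d_j$. Steps 1 to 3 are conditional on $\mathcal F$.

*Step 1: one basis in the net is adequate.* Write $h_j(S)\chi_i=\sum_kt_k\xi_{ik}\psi_k$, where $0\le t_k\le8\cdot4^j$ and finitely many $t_k$ are nonzero. Let $\Pi$ project onto $V_j$. Since $Z_i\in V_j$,

$$\sum_kt_k^2(1-\|\Pi\psi_k\|^2)\le e_j^2. \tag{S.9}$$

Let $\mathcal K$ index the $d$ largest nonzero $t_k$, or all of them if there are fewer than $d$. The numbers $\|\Pi\psi_k\|^2$ lie in $[0,1]$ and sum to at most $d$. Thus (S.9) implies $\sum_{k\notin\mathcal K}t_k^2\le e_j^2$.

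The restriction of $\Pi$ to $\operatorname{span}\{\psi_k:k\in\mathcal K\}$ has a polar decomposition $OT$. Here $0\preceq T\preceq I$, and $O$ can be chosen as an isometry into $V_j$ because $|\mathcal K|\le d$. For $k\in\mathcal K$,

$$\langle\psi_k,O\psi_k\rangle=\langle T\psi_k,\psi_k\rangle\ge\|\Pi\psi_k\|^2,\qquad\text{so}\qquad\|\psi_k-O\psi_k\|^2\le2(1-\|\Pi\psi_k\|^2).$$

Complete the $O\psi_k$ to a basis of $V_j$, and let $a_0\in\mathcal N$ be a nearest basis. Its corresponding vectors satisfy $\|u_k-O\psi_k\|^2\le d/\bar n$. For $Z_i^\circ=\sum_{k\in\mathcal K}t_k\xi_{ik}u_k$, we obtain

$$\mathbb E\|Z_i-Z_i^\circ\|^2\le C(e_j^2+16^jd^2/\bar n)\le CK_j. \tag{S.10}$$

*Step 2: its candidate is accurate.* The law $Q^\circ$ of $Z_i^\circ$ is a product in the basis $a_0$. Compare each marginal of $Q_{a_0}$ first with the empirical marginal of the $Z_i^\circ$, $i\in I_3$, and then with the true marginal. By (S.10) and Lemma 3,

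$$\mathbb EW^2(Q_{a_0},Q^\circ)\le CK_j+C16^jd\,\omega(1/\bar n)\le CK_j. \tag{S.11}$$

*Step 3: selection.* Condition also on the subsample $I_3$. One of $\widehat a$ and $a_0$ beats the other, so

$$w_{\widehat aa_0}\le\max\{r(\widehat a),r(a_0)\}=r(a_0).$$

Let $\widehat b$ attain the maximum defining $r(a_0)$, and write $f=f_{a_0\widehat b}$. Since $\widehat b$ beats $a_0$, (2.2) gives

$$\frac{r(a_0)^2}4\le\frac1{\bar n}\sum_{i\in I_4}f(Z_i)-Q_{a_0}f. \tag{S.12}$$

Apply Lemma 2 to $\widehat b$ and $(\xi_{ik})_{i\in I_4,k\in\mathcal K}$, with $D=\bar nd$ and $x=d/\bar n$. Its cardinality condition follows from (2.1). We obtain vectors $Z_i'=\sum_{k\in\mathcal K}t_k\xi_{ik}'u_k$ with law $Q^\circ$, independent of $\widehat b$, such that

$$\mathbb E\,\frac1{\bar n}\sum_{i\in I_4}\|Z_i^\circ-Z_i'\|^2\le C16^jd\,\omega(d/\bar n).$$

Using fresh randomness, couple each $Z_i'$ optimally with a vector $Z_i''\sim Q_{a_0}$. Then $Z_i''$ is also independent of $\widehat b$, and

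$$v^2:=\mathbb E\,\frac1{\bar n}\sum_{i\in I_4}\|Z_i-Z_i''\|^2\le C\{K_j+W^2(Q_{a_0},Q^\circ)\}.$$

Put $\bar r^2=\mathbb Er(a_0)^2$. Independence and (2.2) give $\mathbb Ef(Z_i'')=\mathbb EQ_{a_0}f$ and $\mathbb E\|\nabla f(Z_i'')\|^2\le4\bar r^2$. Because the gradient is 2-Lipschitz,

$$f(Z_i)-f(Z_i'')\le\|\nabla f(Z_i'')\|\,\|Z_i-Z_i''\|+\|Z_i-Z_i''\|^2.$$

Taking expectations in (S.12) yields $\bar r^2/4\le2\bar rv+v^2$, and hence $\bar r\le9v$. Average over $I_3$ and use (S.11). Since $W^2(Q^\circ,P_0^{(j)})\le CK_j$ by (S.10) and the definition of $e_j$, (S.8) follows.

*Step 4: summing over bands.* Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ be the eigenvalues of $\widehat S^2$. The $d_j$ eigenvalues in band $j$ exceed $16^j/64$, and at least half of them have index at least $d_j/2$. Each eigenvalue belongs to at most three bands. Therefore

$$\sum_j16^jd_j\,\omega(d_j/\bar n)\le C\sum_l\widehat\lambda_l\,\omega(l/n)\le C\big(R_n+\|\widehat S-S\|_{\rm HS}^2\big).$$

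The last step uses $\omega\le4$ and the Hoffman–Wielandt inequality $\sum_l(\widehat\lambda_l^{1/2}-\lambda_l^{1/2})^2\le\|\widehat S-S\|_{\rm HS}^2$.

Together with (S.8) and Lemmas 4 and 5, this gives $\mathbb E\Lambda(P_0)\le C(R_n+\delta^2)$. By Theorem 1 and the triangle inequality,

$$W^2(\widehat Q,P_0)\le C\{\Lambda(\widehat Q)+\Lambda(P_0)\}\le C\{\Lambda(P_0)+\|\widehat S\|_{\rm HS}^2/n\}.$$

Take expectations, and use Lemma 4 and (S.7). This proves Theorem 2.

For Corollary 1, couple each $\eta_i$ optimally with $\eta_i^*\sim Q$, independently over $i$. The pairs $(\eta_i^*,\widehat\eta_i)$ satisfy (A3) with squared error at most $2\delta^2+2W^2(P,Q)$. Apply Theorem 2 to $Q$, and then the triangle inequality. ∎

### S.4 Upper bounds in Theorems 3–5

The upper bounds in Theorem 3 follow from Theorem 2 and (3.1).

For Theorem 4, approximate $\eta$ by its Taylor polynomials on $K$ equal intervals. These lie in a fixed space of dimension $(q+1)K$, and the mean squared error is at most $CK^{-2\beta}$. Hence $\sum_{k>(q+1)K}\lambda_k\le CK^{-2\beta}$. Since also $\lambda_1\le1$, we get $\lambda_k\le Ck^{-2\beta-1}$.

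For bandwidth $b$, the local polynomial weights reproduce polynomials of degree $q$ and vanish beyond distance $b$. They are bounded by $C/(Nb)$ and have bounded absolute sum (Tsybakov (2009), Section 1.6). Taylor's formula in mean square therefore gives

$$\delta^2\le C\{b^{2\beta}+(Nb)^{-1}\}\le CN^{-2\beta/(2\beta+1)}.$$

Theorem 2 now gives (3.2).

The level, power and upper bounds in Theorem 5 follow from Markov's inequality and $|W(\widehat P,\mathcal G)-W(P,\mathcal G)|\le W(\widehat P,P)$. ∎

### S.5 Lower bounds in Theorems 3–5

We construct a Gaussian law in the class, and a prior on members with $W(P,\mathcal G)\ge\rho$, whose data distributions are within total variation distance $1/3$. Every test then has total error at least $2/3$, so $\rho_*\ge\rho$. The usual reduction from estimation to testing shows that the minimax risk is at least $c\rho^2$.

Let $P^G$ be the Gaussian law with the mean and covariance of $P$. Gelbrich (1990) proved that $W(P^G,Q)\le W(P,Q)$ for every Gaussian $Q$. Hence

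$$W(P,\mathcal G)\ge W(P,P^G)/2. \tag{S.13}$$

Fix a smooth function $\phi$ with compact support in $(0,1)$ and $\|\phi\|=1$. The functions $\phi_k(x)=D^{1/2}\phi(Dx-k+1)$, $1\le k\le D$, are orthonormal. We use curves

$$\eta=\lambda^{1/2}\sum_{k\le D}\zeta_k\phi_k,\qquad\lambda=c_0D^{-\tau},$$

where $\operatorname{Cov}(\zeta)\preceq2I$, $\mathbb E\zeta_k^2\le2$ and $c_0$ is small. Then $\lambda_k\le k^{-\tau}$.

When $\tau=2\beta+1$, the smoothness conditions of $\mathcal S_\gamma(\beta)$ hold as well. Indeed, at most two bumps contribute to $\eta^{(q)}(x)-\eta^{(q)}(y)$, and

$$|\phi_k^{(q)}(x)-\phi_k^{(q)}(y)|\le CD^{\beta+1/2}|x-y|^{\beta-q}.$$

Passing from curves to the data (1.1) cannot increase total variation distance. Constructions (i) and (ii) therefore serve both observation schemes.

Let $\nu_0=N(0,1)$. Fix a function $g$ that is nonzero in $L^2(\nu_0)$, satisfies $|g|\le1/2$, and is orthogonal to the polynomials of degree at most 7. A suitable combination of indicators of nine disjoint intervals will do. Set $d\nu=(1+g)\,d\nu_0$. Then $\nu$ is standardized and has fourth moment 3. Any law whose density relative to $\nu_0$ lies in $[1/2,3/2]$ has Poincaré constant at most 3, by comparison with $\nu_0$.

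*(i) The term $n^{1-\tau}$.* Take $D=16n$, and let $(u_1,\dots,u_D)$ be a Haar-distributed orthonormal basis of $\mathbb R^D$. Given the basis, let $\zeta$ have independent coordinates in it, the first $s$ with law $\nu$ and the others with law $\nu_0$. Let $\mathbb M_s$ be the law of $n$ observations, averaged over the basis. Thus $\mathbb M_0$ corresponds to $N(0,I_D)$.

To compare $\mathbb M_s$ and $\mathbb M_{s+1}$ for $s<8n$, condition on $u_1,\dots,u_s$. The likelihood ratio is

$$\mathbb E_u\prod_{i\le n}\{1+g(\langle u,\zeta^{(i)}\rangle)\},$$

where $u$ is uniform on the unit sphere of a space of dimension $p=D-s\ge8n$. Let $\varrho$ be the inner product of two independent copies of $u$, and let $g_k$ be the normalized Hermite coefficients of $g$. By Mehler's formula, the chi-squared divergence equals

$$\mathbb E\Big(1+\sum_{k\ge8}g_k^2\varrho^k\Big)^n-1\le n\,\mathbb E(\varrho^8e^{n\varrho^2})\le n(\mathbb E\varrho^{16})^{1/2}(\mathbb Ee^{2n\varrho^2})^{1/2}.$$

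The even moments of $\varrho$ are at most those of $N(0,1/p)$. Hence the right side is at most $Cnp^{-4}(1-4n/p)^{-1/4}\le Cn^{-3}$. Summing over $s$ gives

$$\mathrm{TV}(\mathbb M_0,\mathbb M_{8n})\le8n\cdot Cn^{-3/2}\to0.$$

Every law with $s=8n$ satisfies $W^2(P,P^G)=8n\lambda W^2(\nu,\nu_0)\asymp n^{1-\tau}$. Apply (S.13).

*(ii) The term $n^{-\gamma}$.* Take $D=1$ and the null law $\nu_0$.

For $\gamma=1$, let $\zeta$ have density $1+n^{-1/2}g$ relative to $\nu_0$. The chi-squared divergence of the samples is at most $e^{1/4}-1$, so their total variation distance is below $1/3$. The distance from the law of $\zeta$ to $\nu_0$ is at least $n^{-1/2}W_1(\nu,\nu_0)$, where $W_1$ is the 1-Wasserstein distance.

For $\gamma=1/2$, let $\zeta=\pm n^{1/4}$ with probability $1/(8n)$ each, and let $\zeta\sim\nu_0$ otherwise. Its variance lies in $[1/2,2]$ and its fourth moment is at most 4. The samples are within total variation distance $1/4$. Compare the $L^2$ norms of the 1-Lipschitz function $(|z|-n^{1/4}/2)_+$ under the law of $\zeta$ and under the matching Gaussian law. Their distance is at least $\{1/4-o(1)\}n^{-1/4}$.

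In both cases (S.13) gives $\rho^2\ge cn^{-\gamma}$.

*(iii) The term in $N$.* Take $D=\lceil N^{1/(2\beta+1)}\rceil$ and $T^2=4\log(nN)$. Let the $\zeta_k$ be i.i.d., with law $\nu_0$ under the null and $d\nu_T=\{1+\frac12\sin(Tz)\}\,d\nu_0$ under the alternative.

By sufficiency, the data reduce to $nD$ independent variables $a_k\zeta_{ik}+N(0,1)$. Here

$$a_k^2=\lambda\sum_{j\le N}\phi_k(j/N)^2\le C\lambda N\le1$$

for small $c_0$. The likelihood ratio of one such variable is $1+\frac12\mathbb E_0\{\sin(T\zeta_{ik})\mid\text{observation}\}$. The null conditional law of $\zeta_{ik}$ is normal with variance at least $1/2$. So the ratio differs from 1 by at most $e^{-T^2/4}/2$, and the overall total variation distance is at most $nDe^{-T^2/4}/4\le1/4$.

The 1-Lipschitz function $\sin(Tz)/T$ shows that $W(\nu_T,\nu_0)\ge1/(5T)$ for large $T$. The law $\nu_T$ has second moment 1 and mean $Te^{-T^2/2}/2$. Thus $W(\nu_T,\nu_T^G)\ge1/(6T)$ for large $T$, and the standardized version of $\nu_T$ satisfies (A1) and (A2). By (S.13),

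$$\rho^2\ge cD\lambda/T^2\ge cN^{-2\beta/(2\beta+1)}/\log(nN).$$

Constructions (i)–(iii) prove the lower bounds in Theorems 3(a), 4 and 5. It remains to prove parts (b)–(d) of Theorem 3.

*Part (b).* Put

$$J=\lfloor(\log n)/10\rfloor,\qquad x_j=4^j,\qquad p_j=x_j^{-4}/J,\qquad v_j=(p_j/n)^{1/2}/4.$$

For $j\le J$ we have $np_j\ge1$, so $v_j\le p_j/4$. For $\theta\in\{0,1\}^J$, let $\mu_\theta$ give mass $p_j+\theta_jv_j$ to $x_j$ and mass $p_j-\theta_jv_j$ to $2x_j$, for each $j\le J$. Divide the remaining mass equally between 0 and 1.

The variance of $\mu_\theta$ is at least $1/5$, and its fourth moment is at most 18. So $z\psi_1/3$, with $z\sim\mu_\theta$, has its law in $\mathcal P_{1/2}(\tau)$. Changing one $\theta_j$ from 0 to 1 gives chi-squared divergence $2v_j^2/p_j=1/(8n)$. The quantile functions show that

$$W^2(\mu_\theta,\mu_{\theta'})=\sum_jx_j^2v_j|\theta_j-\theta_j'|=\frac1{4(Jn)^{1/2}}\sum_j|\theta_j-\theta_j'|.$$

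Assouad's lemma (Tsybakov (2009), Section 2.7) gives the lower bound $c(J/n)^{1/2}$.

*Part (c).* Estimating the mean of $N(\theta,1)$ gives the term $c/n$. For the other term, take $D=4n$ and $\zeta\sim N(0,\Pi)$, with $\Pi$ a uniformly distributed projection of rank $2n$.

By rotational invariance, the posterior range of $\Pi$ is the span of the $n$ observations plus a uniform $n$-dimensional subspace of its $3n$-dimensional complement. Two independent posterior draws $\Pi,\Pi'$ therefore satisfy $\mathbb E\operatorname{tr}\{\Pi(I-\Pi')\}=2n/3$. The squared distance between the corresponding laws of $\eta$ is at least $\lambda\operatorname{tr}\{\Pi(I-\Pi')\}$. Hence the Bayes risk is at least $\lambda n/6\asymp n^{1-\tau}$.

*Part (d).* Take $D=\lceil32\log n\rceil$. Under the first hypothesis, $\zeta$ is uniform on $\{-1,1\}^D$. Under the second, draw $n^3$ independent points of this cube, and let $\zeta$ be uniform on the list of these points and their negatives. Unless a point of the list is sampled twice up to sign, the two hypotheses produce identically distributed data. Their total variation distance is thus at most $1/n$.

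By Hoeffding's inequality, with probability tending to one, all mixed second and fourth moments of the list are within $o(D^{-4})$ of those of the cube. On this event, every unit projection of $\zeta$ has variance in $[1/2,2]$ and fourth moment at most 4. The law then belongs to the enlarged class. Conditioning the prior on this event changes total variation by $o(1)$.

The Hamming balls of radius $D/4$ around the $2n^3$ listed points cover a fraction at most $2n^3e^{-D/8}\le1/2$ of the cube. The two laws of $\eta$ are therefore at squared distance at least $\lambda D/2\asymp(\log n)^{1-\tau}$. The reduction to testing completes the proof. ∎

## References

Araki, H. and S. Yamagami (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys. 81*, 89–96.

Auddy, A. and M. Yuan (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

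Baraud, Y. (2021). Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields 180*, 799–846.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist. 42*, 273–325.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab. 27*, 1903–1921.

Bobkov, S. G., I. Gentil, and M. Ledoux (2001). Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl. 80*, 669–696.

Bobkov, S. G. and M. Ledoux (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc. 261*.

Bołbotowski, K. and G. Bouchitté (2025). Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. arXiv:2511.00232.

Bolley, F. and C. Villani (2005). Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse Math. 14*, 331–352.

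Cai, L. and Q. Hu. Simultaneous inference for the distribution of functional principal component scores. *Stat. Sinica*, preprint SS-2023-0246. DOI: 10.5705/ss.202023.0246.

Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Stat. 39*, 2330–2355.

Delaigle, A. and P. Hall (2010). Defining probability density for a distribution of random functions. *Ann. Stat. 38*, 1171–1193.

Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS*, 73–84.

Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr. 147*, 185–203.

Górecki, T., L. Horváth, and P. Kokoszka (2020). Tests of normality of functional data. *Int. Stat. Rev. 88*, 677–697.

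Gromov, M. and V. D. Milman (1983). A topological application of the isoperimetric inequality. *Amer. J. Math. 105*, 843–854.

Henze, N. and M. D. Jiménez-Gamero (2019). A test for Gaussianity in Hilbert spaces via the empirical characteristic functional. arXiv:1910.10924.

Kubal, S., C. Campbell, and E. Robeva (2024). Log-concave density estimation with independent components. arXiv:2401.01500.

Laplante, F., C. Ambroise, and P. Humbert (2026). Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.

Lei, J. (2020). Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli 26*, 767–798.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab. 24*, 857–866.

Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *Proc. AISTATS*, 1232–1240.

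Samarov, A. and A. Tsybakov (2004). Nonparametric independent component analysis. *Bernoulli 10*, 565–582.

Samworth, R. J. and M. Yuan (2012). Independent component analysis via nonparametric maximum likelihood estimation. *Ann. Stat. 40*, 2973–3002.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Yan, S. and F. Yao (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
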